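# Two Non-Proportional Layers Determine the Latent Space of Sparse Geometric Multilayer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilayer latent space models give each node a position shared by all layers, and give each layer its own node effects and connection matrix. With bounded log-odds, one full-rank layer already yields consistent positions, and further layers reduce the error. This paper studies the geometric regime, where the connection matrices are positive definite and large, so that the layers are sparse and rich in triangles. We show that here the additional layers decide whether uniformly consistent estimation is possible at all. We assume a fixed latent dimension $k\ge2$, an average degree growing faster than $\log n$, and monotone links with exponential tails. The nodes follow a Lipschitz density on a bounded connected region, and their rescaled effects are bounded with a slowly varying local distribution. Then two layers with non-proportional connection matrices allow consistent estimation in polynomial time, with the density, node effects, connection matrices and links all unknown. If the connection matrices are all proportional, and in particular if there is only one layer, no estimator is uniformly consistent over the same class. The reason is that, under threshold or sufficiently steep logistic links, the node effects can absorb a conformal deformation of the positions.

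## 1. Introduction

Many data sets record several relations among the same individuals, such as friendship, advice and lending. For such data, Zhang, Xue and Zhu (2020) proposed the model

$$\operatorname{logit}P^{(r)}_{ij}=\Theta^{(r)}_{ij}=\alpha_i^{(r)}+\alpha_j^{(r)}+U_i^\top\Lambda^{(r)}U_j,\qquad r=1,\dots,R. \tag{1}$$

The positions $U_i\in\mathbb R^k$ are shared. The node effects $\alpha^{(r)}$ and the connection matrices $\Lambda^{(r)}$ belong to individual layers. The main question about this model is what a joint analysis achieves that separate analyses cannot. Their answer, sharpened in later work, is a smaller estimation error.

That answer assumes bounded log-odds. All edge probabilities are then comparable, and they remain so if a common sparsity factor is added. Social networks are usually different: they are sparse, yet two neighbors of a node are often linked. Model (1) produces such networks when $\Lambda^{(r)}$ is positive definite and large, so that only nearby nodes connect. We call this the geometric regime.

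A new obstruction appears in this regime. Consider one layer, and place the origin far enough from the nodes that every $\alpha_i$ is negative. The nonlinear substitution

$$(\alpha_i,U_i)\mapsto(1/\alpha_i,\;U_i/\alpha_i)$$

divides $\Theta_{ij}$ by $\alpha_i\alpha_j>0$. When the log-odds are large enough for their signs to determine the edges, the positions change and the network does not. More generally, a crowded region of short-range nodes can look like a thinly populated region of long-range nodes.

The paper makes two contributions. First, under the regularity conditions of Section 3, two layers with non-proportional connection matrices remove this ambiguity. We give a polynomial-time estimator that is consistent in sparse networks whenever the average degree grows faster than $\log n$. Second, non-proportionality is necessary for uniform consistency. With proportional matrices and steep links, conformal deformations can be invisible in any number of layers. In the plane, they can change the outline of the latent cloud into any other analytic Jordan curve.

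The mechanism is as follows. A random walk on one layer measures local distances in that layer's metric, in a unit that varies over the latent space in an unknown way. Comparing two non-proportional metrics splits $\mathbb R^k$ into two subspaces, and this splitting is the same everywhere. It lets us recognize rectangles from the networks. Opposite sides of a rectangle have equal length, so rectangles carry a unit of length from place to place.

## 2. Related Work

Model (1) builds on Hoff et al. (2002) and Ma et al. (2020). Zhang et al. (2020) bounded the error of its maximum likelihood estimator. He et al. (2025) obtained near-oracle rates for a Poisson analogue, and Xie and Huang (2026) proved entrywise rates and limit theorems for (1). These three papers assume bounded natural parameters. Liu et al. (2026) developed inference for a related model with structured node effects. The tension between low rank, sparsity and triangles is discussed by Seshadhri et al. (2020) and Chanpuriya et al. (2020).

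Positions in a single geometric graph can be recovered when edge probabilities depend only on distance (Arias-Castro et al., 2021; Dani et al., 2021; Huang et al., 2024). The connection range then provides a common unit of length, which node effects remove. The closest work with a varying range is Hashimoto et al. (2015), following von Luxburg and Alamgir (2013). It uses directed edges, a range that is asymptotically a continuous function of position, and degrees above $n^{2/(k+2)}$. Conformal Isomap (de Silva and Tenenbaum, 2003) fixes the unit by assuming uniform sampling. We allow undirected edges, an unknown density, effects that differ between adjacent nodes, and degrees just above $\log n$.

Several of our tools are established. Reading squared distances from logarithms of transition probabilities goes back to Varadhan (1967), and Hashimoto et al. (2016) used it for metric recovery. Our local limit lemma follows the spectral method of Nagaev (1957). Shortest paths and the gluing of local charts are used as in Tenenbaum et al. (2000) and Shang and Ruml (2004). The substitution in Section 1 is the classical inversion of spheres, and the planar flexibility resembles that of circle packings (Rodin and Sullivan, 1987). To our knowledge, the recovery of the unit of length from two layers, and the resulting criterion for consistency, are new.

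## 3. Model and Estimation

Fix $k\ge2$ and a constant $K\ge2$. Write $|x|$ for the Euclidean norm, $\|x\|_\Gamma^2=x^\top\Gamma x$, $U_{ij}=U_j-U_i$ and $I=[1/K,K]$. A *test function* is a function bounded by 1 in absolute value, with Lipschitz constant at most 1.

### 3.1. The Geometric Regime

Let $h\in(0,1)$ be the connection range and put $d=nh^k$. Each layer $A^{(r)}$ is an undirected graph without loops. Its edges are independent, with

$$P^{(r)}_{ij}=F_r\big(a_i^{(r)}+a_j^{(r)}-h^{-2}\|U_{ij}\|_{\Gamma_r}^2\big). \tag{2}$$

Different layers may be dependent. For the logistic link $F_r(t)=1/(1+e^{-\beta_rt})$, this is exactly model (1), with

$$\Lambda^{(r)}=2\beta_rh^{-2}\Gamma_r,\qquad \alpha_i^{(r)}=\beta_r\big(a_i^{(r)}-h^{-2}\|U_i\|_{\Gamma_r}^2\big).$$

Positions and node effects are fixed parameters. They satisfy the following conditions, for a tolerance $\varepsilon\ge\max\{h,(\log n)/d\}$.

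**A1.** Each $\Gamma_r$ is symmetric with eigenvalues in $I$, and $a_i^{(r)}\in I$. Each $F_r:\mathbb R\to[0,1]$ is nondecreasing, with $F_r(0)\ge1/K$ and $F_r(-t)\le Ke^{-t/K}$ for $t\ge0$.

**A2.** The ball $\{|x|\le K\}$ contains all $U_i$ and the support of a probability density $p$. For every $t>0$, any two points of $\{p\ge t\}$ are joined by a curve of length at most $K$ in $\{p\ge t/K\}$.

**A3.** There are measures $\nu_{r,x}$ on $I$, of mass $p(x)$, such that $x\mapsto\int g\,d\nu_{r,x}$ is $K$-Lipschitz on $\mathbb R^k$ for every test function $g$. For all $r$ and $x$, and every test function $f(z,a)$ that vanishes for $|z|\ge1$,

$$\Big|\frac1d\sum_i f\Big(\frac{U_i-x}h,a_i^{(r)}\Big)-\iint f(z,a)\,dz\,\nu_{r,x}(da)\Big|\le\varepsilon. \tag{3}$$

Condition A1 includes every logistic link with $\beta_r\ge1/K$, and the threshold link $\mathbf 1\{t\ge0\}$. Condition A2 allows nonconvex supports and holes. Condition A3 makes $p$ Lipschitz, and requires only the local *distribution* of node effects to vary slowly. A typical node has order $d$ neighbors and lies in order $d^2$ triangles.

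Inequality (3) holds for randomly sampled nodes.

**Proposition 1.** *Let $p$ and $\nu_{r,x}$ be as above, and let $d\ge\log n$. Suppose that, for each $r$, the pairs $(U_i,a_i^{(r)})$ are i.i.d. with law $\nu_{r,x}(da)\,dx$. With probability at least $1-R/n$, inequality (3) holds with*

$$\varepsilon=C\big\{h+((\log n)/d)^{1/(k+4)}\big\},\qquad C=C(k,K).$$

Affine changes of the positions can be absorbed by the other parameters. We therefore use the normalization of Zhang et al. (2020). Let $U^\circ$ be $U$ centered and whitened so that $U^{\circ\top}U^\circ=nI_k$. For an estimate $\widehat U$ normalized in the same way, define

$$\mathcal L(\widehat U,U)=\frac1n\min_{O^\top O=I_k}\|\widehat U-U^\circ O\|_F^2 .$$

### 3.2. Parameter Estimation

The estimator uses two layers and the numbers $k,h,\varepsilon$. Its tuning parameters, chosen to simplify the proof, are

$$\gamma=\frac1{40(5k+12)},\quad \tau=\frac1{\lfloor\varepsilon^{-\gamma}\rfloor},\quad \eta=\tau^{20},\quad \ell=\eta^{-2},\quad H=\frac h\eta .$$

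We need a subroutine $\mathrm{Chart}(N,i,D)$, which turns approximate squared distances $D$ on a set $N$ into coordinates centered at $i\in N$. It forms

$$G_{jl}=\tfrac12\{D(i,j)+D(i,l)\}-\tfrac14\{D(j,l)+D(l,j)\}$$

and selects the $k$-subset $J\subset N$ that maximizes $\det G_{JJ}$. With $T=G_{JJ}^{-1/2}$, it returns the vectors $TG_{Jj}$, $j\in N$.

**Algorithm 1 (Two-layer reconstruction).** Let $S_m=\{i:\deg^{(1)}_i\ge\tau^md\}$ for $m=1,\dots,5$. Let $o$ be a node of largest degree in layer 1.

1. *Random walks.* For $r=1,2$, let $\Delta$ be diagonal with entries $\Delta_j=\max\{\deg_j^{(r)},d/\ell\}$. Set
$$Q_r=(\Delta^{-1}A^{(r)})^\ell\Delta^{-1},\qquad D_r(i,j)=-\log\{Q_r(i,j)/Q_r(i,i)\}.$$

2. *Splitting.* For $i\in S_5$, let $N_i=\{j:D_1(i,j)\le1\}$, and let $(\hat y_{ij})_j=\mathrm{Chart}(N_i,i,D_1)$. Set $B_i=TG'_{JJ}T$, where $G'$ is formed from $D_2$ as $G$ is from $D_1$. Order eigenvalues decreasingly and choose $u$ to maximize $\lambda_u(B_o)/\lambda_{u+1}(B_o)$. Let $\Pi_{i,+}$ project onto the top $u$ eigenvectors of $B_i$. Put $\Pi_{i,-}=I_k-\Pi_{i,+}$ and $\Pi_{i,0}=I_k$.

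3. *Path lengths.* On $S_5$, draw an arc $i\to j$ when $j\in N_i$. For $b\in\{+,-,0\}$, give it length $H|\Pi_{i,b}\hat y_{ij}|+h$. Let $\rho_b$ be the corresponding shortest-path length.

4. *Transport of scale.* Call $(i,j,i',j')\in S_4^4$ a *rectangle* if $\tau^{11}\le\rho_0(i,j)\le2\tau^{11}$ and, for one choice of sign,
$$\max\{\rho_\mp(i,j),\rho_\mp(i',j'),\rho_\pm(i,i'),\rho_\pm(j,j')\}\le\tau^{18}.$$
Form a new graph with an arc $i\to i'$ labeled $\rho_0(i',j')/\rho_0(i,j)$ for each rectangle. Let $\hat s_i$ be the product of the labels on a path from $o$ to $i$ with fewest arcs.

5. *Corrected charts.* Restrict the graph of Step 3 to $S_3$, with arc lengths $(H|\hat y_{ij}|+h)/\hat s_i$. Let $\rho$ be the shortest-path length. For $i\in S_2$, put $N_i'=\{j\in S_3:\rho(i,j)\le3\tau^3\}$ and $(x_{ij})_j=\mathrm{Chart}(N_i',i,\rho^2/\tau^6)$.

6. *Gluing.* Grow a breadth-first tree from $o$ in $S_2$, using arcs with $\rho(i,i')\le\tau^3$. Start with $V_o=0$ and $Z_o=I_k$. For a tree arc $i\to i'$, let $W\in\mathbb R^{k\times k}$ minimize $\max_{j\in N_i'\cap N_{i'}'}\|x_{ij}-x_{ii'}-Wx_{i'j}\|_\infty$. Set $V_{i'}=V_i+\tau^3Z_ix_{ii'}$ and $Z_{i'}=Z_iW$.

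*Output.* Set $V_i=0$ for $i\notin S_1$ and return $\widehat U=V^\circ$. If a required quantity is undefined, return any normalized matrix.

For fixed $k$, the algorithm uses polynomially many matrix operations, shortest-path computations and linear programs.

## 4. Theoretical Results

**Definition 1 (Parameter space).** *The class $\mathcal F=\mathcal F_{n,R,k}(K,h,\varepsilon)$ consists of all $(U,\{a^{(r)},\Gamma_r,F_r\}_{r\le R})$ that satisfy A1–A3 for some $p$ and $\nu$.*

**Theorem 1 (Two layers suffice).** *There are $C,\varepsilon_0>0$, depending only on $k$ and $K$, such that the following holds for $\varepsilon\le\varepsilon_0$. Let the parameters lie in $\mathcal F$. Suppose the ratio of the largest to the smallest eigenvalue of $\Gamma_1^{-1}\Gamma_2$ is at least $1+1/K$. Then, with probability at least $1-1/n$, Algorithm 1 satisfies*

$$\mathcal L(\widehat U,U)\le C\varepsilon^\gamma .$$

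*On the same event, there are $s_o\in[1/C,C]$ and an orthogonal matrix $O$ such that*

$$|V_i-s_oO\Gamma_1^{1/2}U_{oi}|\le C\varepsilon^\gamma\quad\text{whenever }p(U_i)\ge C\varepsilon^\gamma .$$

By Proposition 1, the estimator is consistent for i.i.d. nodes throughout the range $\log n\ll d\ll n$. The bound is uniform in the logistic slopes, although the log-odds in (1) are of order $\beta_rh^{-2}$.

We next consider proportional matrices. After a linear change of coordinates, they are multiples of $I_k$.

**Theorem 2 (Proportional layers).** *Let $R\ge1$ and $\Gamma_r=c_rI_k$ with $c_r\in I$. Take any positions in a compact set $\Omega$ and any node effects in $I$. Let $\phi$ be smooth and injective on a neighborhood of $\Omega$, with $\nabla\phi^\top\nabla\phi=\lambda I_k$ for a positive function $\lambda$.*

*There are $C,\delta_0>0$, depending only on $k,K,\Omega,\phi$, with the following property. If $C\sqrt h\le\delta\le\delta_0$, there exist $\tilde U,\tilde a$ with*

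$$|\tilde U_i-U_i|\le C\delta h,\qquad|\tilde a_i^{(r)}-a_i^{(r)}|\le C\delta^2,$$

*such that the two configurations*

$$\big(\tilde U_i,\tilde a_i^{(r)}\big)\quad\text{and}\quad\big(\phi(\tilde U_i),\lambda(\tilde U_i)\tilde a_i^{(r)}\big)$$

*generate the same $R$ networks under the threshold link. Under logistic links with $\beta_r\ge C\delta^{-2}\log(nR)$, their laws are within $1/n$ in total variation.*

**Remark 1.** Let $k=2$, and let $\Omega$ and $\Omega'$ be regions bounded by analytic Jordan curves. A Riemann map between them extends conformally across the boundary, so Theorem 2 applies. Up to a vanishing perturbation, threshold networks generated in $\Omega$ can therefore be generated exactly in $\Omega'$.

Together, the theorems give an exact criterion.

**Corollary 1.** *Fix $k\ge2$, $R\ge1$ and positive definite $\Gamma_1,\dots,\Gamma_R$. Let $K$ be sufficiently large in terms of these. Let $n\to\infty$ with*

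$$\sqrt h+((\log n)/d)^{1/(k+4)}\ll\varepsilon\ll1 .$$

*The minimax risk $\inf_{\widehat U}\sup\mathbb E\,\mathcal L(\widehat U,U)$, over the members of $\mathcal F$ with these matrices, tends to zero if and only if the matrices are not all proportional. In the proportional case it stays bounded away from zero even for known logistic links with slopes at least $C\varepsilon^{-2}\log n$, for a sufficiently large constant $C$.*

Thus each of two layers can be insufficient on its own while the pair is sufficient. All proofs are in the Supplementary Material below.

## 5. Conclusion and Discussion

In the geometric regime, the two layer-specific parts of model (1) play opposite roles. Node effects can hide the local unit of length, and differences between connection matrices reveal it. A joint analysis is then uniformly consistent over a class on which no single-layer analysis is.

The results have several limits. The exponent $\gamma$ is very small and is not claimed to be optimal. Algorithm 1 establishes polynomial-time consistency, and its tuning is not intended for practice. Densities with a jump at the boundary and indefinite connection matrices are not covered. The lower bound needs steep links, and makes no claim about a known logistic link of bounded slope. Optimal rates, and recovery at bounded degree, remain open.

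# Supplementary Material

In Sections A–C, the constants $c,C$ and those in $\mathcal O(\cdot)$ depend only on $k$ and $K$. Note that $p\le C$, because $p$ is Lipschitz with bounded support.

## A. Proof of Proposition 1

Put $\delta=((\log n)/d)^{1/(k+4)}$. Partition $\mathbb R^k\times I$ into products of cubes of side $\delta h$ and intervals of length at most $\delta$. At most $Cn$ cells have positive probability, and each has expected count at most $Cd\delta^k$.

By Bernstein's inequality, with probability at least $1-R/n$, every cell count in every layer is within

$$C\big(\sqrt{d\delta^k\log n}+\log n\big)\le Cd\delta^{k+2}$$

of its mean. The function summed in (3) is supported on at most $C\delta^{-k-1}$ cells, and varies by at most $C\delta$ on each. Hence the normalized sum is within $C\delta$ of its expectation $\iint f(z,a)\,\nu_{r,x+hz}(da)\,dz$. Replacing $\nu_{r,x+hz}$ by $\nu_{r,x}$ costs $Ch$. ∎

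## B. Random Walks Measure Local Distances

In Sections B and C, $\varepsilon$ is sufficiently small. The tuning gives

$$h\le\varepsilon\le\ell^{-(5k+12)},\qquad e^{-c\ell^2}\le\varepsilon,\qquad \ell\le n .$$

Since $\log n\le d\varepsilon$, Bernstein's inequality gives the following fact.

**(B)** A sum of independent variables in $[0,C]$, with total mean at most $Cd$, is within $\mathcal O(d\sqrt\varepsilon)$ of its mean with probability at least $1-n^{-7}$.

Fix a layer and drop $r$. For $\xi=(z,a)$ and $\xi'=(z',a')$, set $w(\xi,\xi')=F(a+a'-|z-z'|^2)$. By A1,

$$K^{-1}\mathbf 1\{|z-z'|^2\le2/K\}\le w(\xi,\xi')\le Ce^{-|z-z'|^2/K}. \tag{4}$$

For $m=0,2$, polar coordinates give

$$\Phi_m(t):=\int F(t-|z|^2)|z|^m\,dz=c_k\int_{-\infty}^tF(t')(t-t')^{(k+m)/2-1}dt' .$$

The exponent is nonnegative because $k\ge2$. Together with the tail bound on $F$, this shows that $\Phi_0$ and $\Phi_2$ are $C$-Lipschitz on $[-1,2K+1]$.

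Call an edge $jm$ *long* if $\|U_{jm}\|_\Gamma>\ell h$.

**Lemma 1.**

*(a) Every ball of radius $h$ contains at most $Cd$ nodes. If $p(x)\ge\tau^6$, some node lies within $h$ of $x$.*

*(b) For bounded Lipschitz $\psi$, we have $n^{-1}\sum_i\psi(U_i)=\int\psi p+\mathcal O(\varepsilon\sup|\psi|+h\operatorname{Lip}\psi)$.*

*(c) With probability at least $1-1/(4n)$, every node $j$ has at most $Cd\sqrt\varepsilon$ long edges, and*

$$cp(U_j)-C\sqrt\varepsilon\le\deg_j/d\le Cp(U_j)+C\sqrt\varepsilon .$$

*Proof.* Apply (3) to $f=(1-|z|)_+$. This shows that the ball of radius $h/2$ about $x$ contains at most $Cd(p(x)+\varepsilon)$ nodes, and it gives (a). Multiplying by $\psi(x)$ and integrating over $|x|\le K+1$ gives (b).

For (c), cover space by balls of radius $h/2$, and use (4) and $p(x)\le p(U_j)+K|x-U_j|$. The expected degree is at most $Cd(p(U_j)+\varepsilon)$, and the expected number of long edges is at most $Cde^{-c\ell^2}$. Applying (3) to $(c-|z|)_+$, with $c$ small, shows that the expected degree is at least $cd\,p(U_j)-Cd\varepsilon$. Now apply (B). ∎

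We first study the walk in a homogeneous environment. Let $\nu$ be a probability measure on $I$ and let $\mu=dz\otimes\nu$. Put $g(a)=\int w(\xi,\cdot)\,d\mu$ and $\bar g=\int g\,d\nu$. Define

$$q_1(\xi,\xi')=\frac{w(\xi,\xi')}{g(a)g(a')},\qquad q_{t+1}(\xi,\xi')=\int\frac{w(\xi,\zeta)}{g(a)}\,q_t(\zeta,\xi')\,\mu(d\zeta),$$

$$v=\frac1{2k\bar g}\iint\Phi_2(a+a')\,\nu(da)\,\nu(da').$$

By (4), $g$ and $v$ lie in $[c,C]$. The next lemma shows that the node effects at the two endpoints drop out to leading order.

**Lemma 2.** *Uniformly in $t$, we have $q_t\le C$, and $q_t(\cdot,\xi')$ is $C$-Lipschitz for $t\ge2$. Uniformly in $\xi,\xi'$,*

$$\bar g\,q_\ell(\xi,\xi')=(4\pi v\ell)^{-k/2}\big\{e^{-|z-z'|^2/(4v\ell)}+\mathcal O(1/\ell)\big\}.$$

*Proof.* The recursion is an average, so $q_t\le\sup q_1\le C$.

The map $\xi\mapsto w(\xi,\cdot)$ is $C$-Lipschitz into $L^1(\mu)$. In $a$, this follows from the monotonicity of $F$ and the Lipschitz property of $\Phi_0$. In $z$, write $w=\int_0^1\mathbf 1\{w>y\}\,dy$. For fixed node effects, each level set is a ball of radius at most $C\sqrt{\log(C/y)}$, and these balls have integrable perimeters. It follows that $g$ is $C$-Lipschitz, and so is $q_t(\cdot,\xi')$ for $t\ge2$.

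For $\theta\in\mathbb R^k$, let $\mathsf T_\theta$ be the self-adjoint operator on $L^2(\tilde\nu)$, where $\tilde\nu=g\nu/\bar g$, with kernel

$$m_\theta(a,a')=\frac{\bar g}{g(a)g(a')}\int F(a+a'-|z|^2)\cos(\theta^\top z)\,dz .$$

The Fourier transform of $\bar gq_\ell$ in $z-z'$ is the kernel of $\mathsf T_\theta^\ell$, namely

$$\big\langle m_\theta(a,\cdot),\,\mathsf T_\theta^{\ell-2}m_\theta(a',\cdot)\big\rangle . \tag{5}$$

*Small frequencies.* We have $\mathsf T_01=1$ and $m_0\ge c$. Hence $\mathsf T_0$ has norm at most $1-c$ on the orthogonal complement of the constants. By radial symmetry,

$$m_\theta=m_0-|\theta|^2m'+\mathcal O(|\theta|^4),$$

where $m'$ is bounded and $\iint m'\,d\tilde\nu\,d\tilde\nu=v$. Perturbation of a simple isolated eigenvalue applies for $|\theta|\le\theta_0$, a small constant. The top eigenvalue of $\mathsf T_\theta$ is $1-v|\theta|^2+\mathcal O(|\theta|^4)$. Its eigenprojection is within $\mathcal O(|\theta|^2)$ of the projection onto constants, and the rest of the spectrum has modulus at most $1-c$. Since $\langle m_0(a,\cdot),1\rangle=1$, expression (5) equals

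$$e^{-v\ell|\theta|^2}+\mathcal O\big((|\theta|^2+\ell|\theta|^4)e^{-c\ell|\theta|^2}+e^{-c\ell}\big).$$

*Large frequencies.* By (4), $w$ is $K^{-1}$ times the indicator of a fixed ball, plus a nonnegative function. For $|\theta|>\theta_0$, the Fourier transform of that indicator has modulus at most the volume of the ball minus $c$. Thus $|m_\theta|\le(1-c)m_0$, and $\|\mathsf T_\theta\|\le1-c$. Plancherel's identity gives $\int\|m_\theta(a,\cdot)\|^2d\theta\le C$. The integral of the modulus of (5) over $|\theta|>\theta_0$ is therefore $\mathcal O(e^{-c\ell})$.

Fourier inversion completes the proof. ∎

For $p(x)>0$, define the *local scale* $s_r(x)=(4v)^{-1/2}$, with $v$ computed from $F_r$ and $\nu=\nu_{r,x}/p(x)$. The integrals of a test function against the normalized measures at $x$ and $y$ differ by at most $2K|x-y|/p(x)$. Since $\Phi_0$ and $\Phi_2$ are Lipschitz,

$$c\le s_r(x)\le C,\qquad|s_r(x)-s_r(y)|\le C|x-y|/p(x). \tag{6}$$

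**Lemma 3.** *For each layer, with probability at least $1-1/(2n)$, the event of Lemma 1(c) holds and*

$$\frac{Q_r(i,j)}{Q_r(i,i)}=\exp\Big\{-\frac{s_r(U_i)^2\|U_{ij}\|^2_{\Gamma_r}}{H^2}\Big\}+\mathcal O(\eta^2)$$

*for all $i$ with $p(U_i)\ge\tau^6$ and all $j$.*

*Proof.* Fix $i$, and use Lemma 2 with $\nu=\nu_{U_i}/p(U_i)$. Put

$$z_j=\Gamma^{1/2}U_{ij}/h,\quad\xi_j=(z_j,a_j),\quad d_*=\frac{d\,p(U_i)}{\sqrt{\det\Gamma}},\quad\omega=\ell^{2k+4}\sqrt\varepsilon .$$

Then $cd\tau^6\le d_*\le Cd$.

*Step 1: sums and integrals.* Let $f$ be bounded by $C$, have Lipschitz constant $C\ell/\sqrt\varepsilon$, and vanish for $|z|>4\ell^2$. A Lipschitz partition of unity splits $f$ into $\mathcal O(\ell^{2k})$ pieces, to each of which (3) applies after scaling. The center $x$ of each piece is within $Ch\ell^2$ of $U_i$, so A3 lets us replace $\nu_x$ by $\nu_{U_i}$. This gives

$$\Big|\frac1{d_*}\sum_mf(\xi_m)-\int f\,d\mu\Big|\le C\frac d{d_*}\,\ell^{2k}\frac\ell{\sqrt\varepsilon}(\varepsilon+h\ell^2)\le C\omega . \tag{7}$$

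Now let $|z_j|\le3\ell^2$. Let $\psi$ be one of the following functions:

- the constant $1$;
- $q_t(\cdot,\xi_l)$, with $2\le t\le\ell$ and any $l$;
- $w(\cdot,\xi_l)/g$, with $|z_l-z_j|\le2\ell$.

Then the bound $C\omega$ also holds for $f=w(\xi_j,\cdot)\psi$. To see this, cut $f$ off smoothly between distances $\ell$ and $\ell+1$ from $z_j$. By (4) and Lemma 1(a), this costs $\mathcal O(\omega)$. Next, bound each factor $w$ above and below by replacing $F$ with

$$F^\pm(t)=\varepsilon^{-1/2}\int_0^{\sqrt\varepsilon}F(t\pm y)\,dy .$$

Both resulting functions satisfy (7). Their integrals differ by $\mathcal O(\sqrt\varepsilon)$, because $\Phi_0$ is Lipschitz.

*Step 2: concentration.* Apply (B) to the sums

$$\sum_mA_{jm},\qquad\sum_mA_{jm}q_t(\xi_m,\xi_l),\qquad\sum_mA_{jm}A_{ml}/g(a_m)\quad(j\ne l).$$

Each has independent terms. Over all $i,j,l,t$, there are $\mathcal O(n^4)$ sums. The absence of loops changes each mean by $\mathcal O(1)$. Work on the event that all these bounds and Lemma 1(c) hold. In particular,

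$$\Delta_j=\deg_j=d_*\{g(a_j)+\mathcal O(\omega)\}\qquad\text{if }|z_j|\le3\ell^2. \tag{8}$$

*Step 3: two steps of the walk.* Let $\hat q_t=d_*^2(\Delta^{-1}A)^t\Delta^{-1}$. All $\Delta_j\ge d/\ell$, and $\Delta^{-1}A$ is substochastic. Hence $0\le\hat q_t\le C\ell^2$ entrywise for every $t\ge1$. For $|z_j|\le\ell^2$ and $l\ne j$, we claim that

$$\hat q_2(j,l)=\frac{d_*^2}{\Delta_j\Delta_l}\sum_m\frac{A_{jm}A_{ml}}{\Delta_m}=q_2(\xi_j,\xi_l)+\mathcal O(\omega).$$

The terms containing a long edge contribute $\mathcal O(\ell^3\sqrt\varepsilon)$. If $|z_l-z_j|>2\ell$, every term contains a long edge, and $q_2\le Ce^{-c\ell^2}$. Otherwise, (8) applies to all three degrees in the remaining terms, and Steps 1 and 2 give the claim.

*Step 4: induction.* Let $e_t$ be the maximum of $|\hat q_t(j,l)-q_t(\xi_j,\xi_l)|$ over $|z_j|\le(\ell-t)\ell$ and all $l$. For $t=2$ only, exclude $l=j$. Let $|z_j|\le(\ell-t-1)\ell$. In

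$$\hat q_{t+1}(j,l)=\sum_m\frac{A_{jm}}{\Delta_j}\hat q_t(m,l),$$

replace $\hat q_t$ by $q_t$. Long edges and the term $m=l$ cost $\mathcal O(\ell^3\sqrt\varepsilon)$. The other terms together cost at most $e_t$. By Steps 1 and 2, the resulting sum is $q_{t+1}(\xi_j,\xi_l)+\mathcal O(\omega)$.

Thus $e_{t+1}\le e_t+C\omega$, and so $e_\ell\le C\ell\omega\le C\ell^{-k/2-1}$. The result follows from Lemma 2, since $1/\ell=\eta^2$ and $H^2=h^2\ell$. ∎

## C. Proof of Theorem 1

A linear change of coordinates lets us assume $\Gamma_1=I_k$. It does not affect the networks or the loss. It changes $K$ and, by a partition of unity, multiplies the right side of (3) by a constant.

Work on the event of Lemma 3 for both layers, which has probability at least $1-1/n$. The rest of the argument is deterministic. Write $s=s_1$ and $s_o=s(U_o)$. By Lemma 1,

$$\{i:p(U_i)\ge C\tau^m\}\subset S_m\subset\{i:p(U_i)\ge c\tau^m\},\qquad m\le5. \tag{9}$$

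Also $o\in S_1$, because $\max p\ge c$ and some node lies near a maximizer.

### C.1. Local charts

**Lemma 4.** *Let $y_j\in\mathbb R^k$, $j\in N$, satisfy $y_i=0$ and $|y_j|\le C$. Suppose some $k$ of them have determinant at least $c$ in absolute value. If $D(j,l)=|y_j-y_l|^2+\mathcal O(\zeta)$ with $\zeta$ small, then $\mathrm{Chart}(N,i,D)$ returns $Oy_j+\mathcal O(\zeta)$ for an orthogonal matrix $O$.*

*If $G'$ is formed from $D'(j,l)=\|y_j-y_l\|_B^2+\mathcal O(\zeta)$, with $B$ symmetric and bounded, then $TG'_{JJ}T=OBO^\top+\mathcal O(\zeta)$.*

*Proof.* We have $G_{jl}=y_j^\top y_l+\mathcal O(\zeta)$ and $G'_{jl}=y_j^\top By_l+\mathcal O(\zeta)$. Let $Y$ have rows $y_j^\top$, $j\in J$. The choice of $J$ gives $|\det Y|\ge c/2$, so the singular values of $Y$ are bounded above and below. Hence $T=(YY^\top)^{-1/2}+\mathcal O(\zeta)$. Both claims follow with $O=(YY^\top)^{-1/2}Y$. ∎

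Fix $i\in S_5$ and put $y_j=s(U_i)U_{ij}/H$. By Lemma 3,

$$\{j:|y_j|\le0.9\}\subset N_i\subset\{j:|y_j|\le2\}.$$

Every point within $CH$ of $U_i$ has density at least $\tau^6$. By Lemma 1(a), $N_i$ therefore contains nodes whose $y_j$ are within $\mathcal O(\eta)$ of half of each coordinate vector.

Lemma 3 applies at every node of $N_i$. By (6), the scales vary there by $\mathcal O(H\tau^{-5})=\mathcal O(\eta^2)$. The exponentials in Lemma 3 are bounded below for pairs in $N_i$, so we may take logarithms. Lemma 4 gives an orthogonal $O_i$ with

$$\hat y_{ij}=O_iy_j+\mathcal O(\eta^2),\qquad B_i=\frac{s_2(U_i)^2}{s(U_i)^2}\,O_i\Gamma_2O_i^\top+\mathcal O(\eta^2).$$

By assumption, two consecutive eigenvalues of $\Gamma_2$ have ratio at least $(1+1/K)^{1/(k-1)}$. The index $u$ chosen at $o$ therefore satisfies $\lambda_u(\Gamma_2)-\lambda_{u+1}(\Gamma_2)\ge c$.

Let $\Pi_+$ project onto the top $u$ eigenvectors of $\Gamma_2$, and put $\Pi_-=I_k-\Pi_+$ and $\Pi_0=I_k$. These projections do not depend on $i$. The Davis–Kahan bound on spectral projections gives $\Pi_{i,b}=O_i\Pi_bO_i^\top+\mathcal O(\eta^2)$. Since $H\eta^2=\eta h$, every arc of Step 3 satisfies

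$$s(U_i)|\Pi_bU_{ij}|\le H|\Pi_{i,b}\hat y_{ij}|+h\le s(U_i)|\Pi_bU_{ij}|+2h . \tag{10}$$

### C.2. Path lengths

**Lemma 5.** *For $i,j\in S_5$ and $b\in\{+,-,0\}$, we have $\rho_b(i,j)\ge c|\Pi_bU_{ij}|$. If $p$ is at least a fixed constant times $\tau^4$ on the segment $[U_i,U_j]$, then also*

$$\rho_b(i,j)\le C(|\Pi_bU_{ij}|+\eta),\qquad\rho_0(i,j)=s(U_i)|U_{ij}|+\mathcal O(\tau^{-4}|U_{ij}|^2+\eta).$$

*Proof.* The first claim follows by summing (10) along a path.

For the upper bounds, cut the segment into $\mathcal O(1/H)$ equal pieces of length at most $cH$. Replace each interior division point by a node within distance $h$. By (9), these nodes lie in $S_5$, and for small $c$ consecutive nodes are joined by arcs. The replacements and the terms $2h$ in (10) cost $\mathcal O(h/H)=\mathcal O(\eta)$ in total. By (6), the scale along this path is $s(U_i)+\mathcal O(\tau^{-4}(|U_{ij}|+h))$. This proves both upper bounds.

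For the remaining lower bound, stop any path from $i$ to $j$ when its distance from $U_i$ first reaches $|U_{ij}|$. This part of the path has Euclidean length at least $|U_{ij}|$. Each of its arcs starts at a point where $s\ge s(U_i)-C\tau^{-4}|U_{ij}|$. Apply (10). ∎

### C.3. Rectangles transport the scale

**Lemma 6.** *For every $i\in S_3$, we have $\hat s_i=\{s(U_i)/s_o\}\{1+\mathcal O(\tau^4)\}$.*

*Proof. Every label is accurate.* Let $(i,j,i',j')$ be a rectangle. By Lemma 5, the vectors $\Pi_\mp U_{ij}$, $\Pi_\mp U_{i'j'}$, $\Pi_\pm U_{ii'}$ and $\Pi_\pm U_{jj'}$ are all $\mathcal O(\tau^{18})$. The identity

$$U_{i'j'}-U_{ij}=U_{jj'}-U_{ii'}$$

then bounds both components of this difference, so $U_{i'j'}=U_{ij}+\mathcal O(\tau^{18})$.

We also have $|U_{ij}|\le C\tau^{11}$. Both short sides therefore lie in $\{p\ge c\tau^4\}$, and Lemma 5 gives

$$\rho_0(i,j)=s(U_i)|U_{ij}|+\mathcal O(\tau^{18}),\qquad\rho_0(i',j')=s(U_{i'})|U_{ij}|+\mathcal O(\tau^{18}).$$

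Since $\rho_0(i,j)\ge\tau^{11}$, the label equals $\{s(U_{i'})/s(U_i)\}\{1+\mathcal O(\tau^7)\}$.

*Few arcs are needed.* Let $i\in S_3$. By A2, a curve of length at most $K$ joins $U_o$ to $U_i$ inside $\{p\ge c\tau^3\}$. Cut it into $\mathcal O(\tau^{-3})$ pieces, each of length at most a small multiple of $\tau^3$. Replace each piece by two moves, one in the range of $\Pi_+$ and one in the range of $\Pi_-$. Then move each corner to a node within distance $h$. Because $p$ is Lipschitz, the resulting staircase lies in $\{p\ge c\tau^3/2\}$.

Consecutive nodes $m,m'$ of the staircase satisfy $|\Pi_\pm U_{mm'}|\le2h$ for one sign. Choose a unit vector $e$ in the range of that $\Pi_\pm$, which is nonzero because $1\le u\le k-1$. Put $t=1.5\,\tau^{11}/s(U_m)$. Take nodes $j,j'$ within $h$ of $U_m+te$ and $U_{m'}+te$.

Lemma 5 applies to all four sides. It gives $\rho_0(m,j)=1.5\,\tau^{11}+\mathcal O(\tau^{18})$, and it bounds the other four quantities in Step 4 by $C\eta\le\tau^{18}$. So $(m,j,m',j')$ is a rectangle.

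A path from $o$ to $i$ with fewest arcs thus has $\mathcal O(\tau^{-3})$ arcs. The product of its labels telescopes, with relative error $\mathcal O(\tau^{-3}\tau^7)$. ∎

### C.4. Gluing

By (10) and Lemma 6,

$$\rho(j,l)\ge(1-C\tau^4)\,s_o|U_{jl}|\qquad(j,l\in S_3).$$

Suppose $U_j$ and $U_l$ are within $C\tau^3$ of a common node of $S_2$. Their segment then lies in $\{p\ge c\tau^2\}$, so the path constructed in Lemma 5 stays in $S_3$. It gives

$$\rho(j,l)\le(1+C\tau^4)\,s_o|U_{jl}|+C\eta .$$

Hence, for $i\in S_2$, the set $N_i'$ contains every node with $s_o|U_{ij}|\le2.5\,\tau^3$ and no node with $s_o|U_{ij}|>4\tau^3$. Lemmas 1(a) and 4 give an orthogonal $O_i'$ with

$$x_{ij}=\tau^{-3}s_oO_i'U_{ij}+\mathcal O(\tau^4).$$

Consider a tree arc $i\to i'$ in Step 6. The matrix $W^*=O_i'O_{i'}'^\top$ has objective value $\mathcal O(\tau^4)$. The minimizer therefore satisfies $(W-W^*)x_{i'j}=\mathcal O(\tau^4)$ for all $j\in N_i'\cap N_{i'}'$. For each coordinate vector $e$, this intersection contains a node within $h$ of $U_{i'}+\tau^3e/s_o$. It follows that $W=W^*+\mathcal O(\tau^4)$.

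By A2, (9) and Lemma 1(a), every $i\in S_1$ has depth $\mathcal O(\tau^{-3})$ in the tree. Multiplying along its branch gives $Z_m=O_o'O_m'^\top+\mathcal O(\tau)$ at every node $m$ of the branch. Each increment of $V$ then has error $\mathcal O(\tau^4)$. Summing the increments,

$$V_i=s_oO_o'U_{oi}+\mathcal O(\tau)\qquad(i\in S_1).$$

Since $\tau\le2\varepsilon^\gamma$, this and (9) prove the second assertion of the theorem.

Apply Lemma 1(b) to a Lipschitz cutoff of $p/\tau$. It shows that only $\mathcal O(n\tau)$ nodes lie outside $S_1$. Each has error $\mathcal O(1)$, so

$$\frac1n\sum_i|V_i-s_oO_o'U_{oi}|^2\le C\tau .$$

Because $p$ is bounded with bounded support, Lemma 1(b) also shows that the empirical covariance of $U$ has eigenvalues in $[c,C]$. Centering and whitening are Lipschitz near such a configuration. Therefore $\mathcal L(\widehat U,U)\le C\tau\le C\varepsilon^\gamma$. ∎

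## D. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Constants may now depend on $\Omega$ and $\phi$. Round $U_i$ to the lattice $\delta h\mathbb Z^k$, and round $a_i^{(r)}$ to $c_r\delta^2(\mathbb Z+\frac14)$. The argument of the link in (2) becomes

$$t_{ij}^{(r)}=\tilde a_i^{(r)}+\tilde a_j^{(r)}-c_rh^{-2}|\tilde U_{ij}|^2\in c_r\delta^2\big(\mathbb Z+\tfrac12\big).$$

Hence $|t_{ij}^{(r)}|\ge\delta^2/(2K)$. Let $\bar t_{ij}^{(r)}$ be the corresponding argument for the transformed configuration.

The map $\phi$ is bi-Lipschitz on a compact neighborhood of $\Omega$. So there is a constant $C_1$ such that both arguments are at most $-1$ when $|\tilde U_{ij}|>C_1h$. For the other pairs, Taylor's formula and conformality give

$$|\phi(\tilde U_j)-\phi(\tilde U_i)|^2=\lambda(\tilde U_i)|\tilde U_{ij}|^2+\mathcal O(h^3),\qquad\lambda(\tilde U_j)=\lambda(\tilde U_i)+\mathcal O(h).$$

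Thus $\bar t_{ij}^{(r)}=\lambda(\tilde U_i)t_{ij}^{(r)}+\mathcal O(h)$.

If $\delta\ge C\sqrt h$ with $C$ large, the two arguments have the same sign and modulus at least $c\delta^2$, for every pair in every layer. The threshold networks therefore coincide. Under the logistic links, each configuration produces these same networks except with probability $Rn^2\exp(-c\delta^2\min_r\beta_r)\le1/n$. ∎

**Proof of Corollary 1.** Suppose two of the matrices are not proportional. For large $K$, Theorem 1 applies to that pair. Since $\mathcal L\le4k$, the risk is at most $C\varepsilon^\gamma+4k/n$.

Suppose instead that all are proportional. Work in coordinates where they are multiples of $I_k$. Changing coordinates affects only $K$ and a constant factor in (3). Take

$$p(x)\propto(1-|x-x_0|^2)_+,\quad|x_0|=3,\qquad a_i^{(r)}=1,\qquad\phi(x)=x/|x|^2 .$$

Then $\lambda(x)=|x|^{-4}$. Both $p$ and its image under $\phi$ are Lipschitz densities supported on balls, and each is comparable to the distance from the complement of its ball. They satisfy A2 with straight segments. The transformed node effect at position $y$ is $|y|^4$, so the Lipschitz requirement of A3 also holds.

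By Proposition 1, some sample from $p$ satisfies (3) with error $o(\varepsilon)$ both before and after the transformation. Apply Theorem 2 to this sample, with $\delta=c_1\varepsilon$. In both configurations, rounding moves positions by $\mathcal O(\delta h)$ and node effects by $\mathcal O(\delta)$. It therefore changes the left side of (3) by $\mathcal O(\delta)$. For small $c_1$ and large $K$, both rounded configurations belong to $\mathcal F$. Under the stated links, their laws are within $1/n$ in total variation.

By the argument of Lemma 1(b), the empirical moments converge, and

$$\mathcal L\big(\phi(\tilde U)^\circ,\tilde U\big)\longrightarrow2\sum_{m=1}^k(1-\varrho_m).$$

Here $\varrho_m$ are the canonical correlations between $X\sim p$ and $\phi(X)$. The limit is positive, because $\phi$ is not affine on the support of $p$.

Since $\sqrt{\mathcal L}$ satisfies the triangle inequality, any value of $\widehat U$ has loss at least a positive constant for one of the two configurations. Their laws are within $1/n$, so every estimator has risk bounded away from zero for at least one of them. ∎
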